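# Robust Synchronization of Filippov Systems via Linear Coupling: A Necessary and Sufficient Condition for Arbitrary Discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discontinuous coupling can synchronize networks of piecewise-smooth systems, but it is unclear which nodes need it, especially when switching surfaces intersect. We study exponential synchronization that is robust to small disturbances, with full-state coupling and solutions in a compact set. For any measurable, locally bounded vector field, we prove that some Lipschitz coupling achieves it if and only if the Filippov solutions of one node depend Lipschitz continuously on the initial state, uniformly over small inputs. Linear diffusive coupling then suffices on complete graphs with equal weights and on rooted acyclic digraphs. A constant gain works for small initial errors, and a gain alternating between two values works for all. For fields that are Lipschitz up to constant jumps across finitely many hyperplanes, the condition is necessary for every continuous coupling that vanishes at synchrony. For these fields it is also sufficient on every rooted digraph, under a convexity hypothesis that is automatic for relays with independent jump vectors. A planar example shows that every constant gain can fail globally.

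## 1 Introduction

Relays, dry friction and threshold kinetics lead to networks whose nodes have discontinuous vector fields. Coraggio, DeLellis and di Bernardo [1] proved that such networks synchronize when a layer of sign couplings is added to the usual diffusive one. Their result covers every field that is Lipschitz up to a bounded term, but sign couplings chatter and are hard to implement. It leaves a basic question unanswered: *which discontinuous nodes can be synchronized without a discontinuous coupling?*

Two obstacles stand in the way. First, a discontinuity can multiply the distance between two solutions by a fixed factor in an arbitrarily short time, so no gain dominates the instantaneous expansion rate. Second, where switching surfaces intersect, nearby solutions may meet them in different orders and slide on different strata. There is then no single variational equation to study.

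Earlier work avoids these obstacles in several ways. Diffusive coupling gives bounded synchronization under weak hypotheses [2], and asymptotic synchronization under one-sided Lipschitz (QUAD) conditions or variants of them [3, 4]. Master stability functions describe local stability near a periodic orbit, for piecewise-linear nodes [5] and for Filippov nodes with one switching surface [6]. Contraction theory imposes a one-sided condition on the jumps [7], and its recent extension to several surfaces requires their intersections to be crossed [8]. To our knowledge, no necessary and sufficient condition is available when the surfaces intersect.

In this paper we give one that requires no regularity of the discontinuity set. It concerns a single uncoupled node, and we call it *Lipschitz well-posedness*. Throughout, synchronization is exponential and robust to small disturbances (Definition 1), and the coupling acts on the whole state. Our contributions are as follows.

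1. For every Filippov system, Lipschitz well-posedness is necessary and sufficient for synchronization on compact sets by some Lipschitz coupling. Linear coupling along a spanning tree is then enough.
2. For constant jumps across arbitrarily intersecting hyperplanes, the condition is necessary for all continuous couplings that vanish at synchrony. Under a convexity hypothesis it is sufficient on every rooted weighted digraph.
3. Strong constant coupling may create non-synchronous equilibria at every gain, and alternating between two gains removes this obstruction. In the setting of item 2, we characterize when constant gains work globally with uniform constants.

## 2 Notation and description of the problem

### 2.1 Notation

The Euclidean norm is $|\cdot|$. A graph on $N\ge2$ nodes is given by weights $a_{ij}\ge0$, $i\ne j$, where $a_{ij}>0$ means that node $i$ listens to node $j$. We put $d_i=\sum_ja_{ij}$ and $d=\max_id_i$, and $L$ is the Laplacian. The graph is *rooted* if some node can be reached from every node by steps $i\to j$ with $a_{ij}>0$. Connected undirected graphs are rooted. The graph is *acyclic* if it has no directed cycle.

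The field $f:\mathbb R^n\to\mathbb R^n$ is measurable and locally bounded, and $F$ is its Filippov map [9]. A *solution with input* $u$ is an absolutely continuous curve with $\dot x\in F(x)+u(t)$ almost everywhere. All inputs are measurable and bounded. The open set $\Omega\subseteq\mathbb R^n$ is the region of interest.

### 2.2 Problem description

We consider the network

$$\dot x_i\in F(x_i)+u_i(x_1,\dots,x_N,t)+w_i(t),\qquad i=1,\dots,N,\tag{1}$$

with a Borel coupling $u_i$ and disturbances $w_i$. The *error* and the *mismatch* are

$$E=\max_{i,j}|x_i-x_j|,\qquad D=\max_{i,j}|w_i-w_j|.$$

**Definition 1 (Robust synchronization).** A coupling *synchronizes globally on* $X\subseteq\mathbb R^n$ if there are $C,\lambda,\eta>0$ such that

$$E(t)\le Ce^{-\lambda(t-s)}E(s)+C\int_s^te^{-\lambda(t-r)}D(r)\,dr\tag{3.0}$$

for every solution of (1) with all $x_i\in X$ and $|w_i|\le\eta$ on $[s,t]$. It *synchronizes locally on* $X$ if this holds whenever $E(s)$ is below some positive constant.

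We refer to (3.0) as the *synchronization estimate*.

A coupling is *continuous at synchrony* if $|u_i|\le\omega(E)$ on $X^N$, where $\omega(r)\to0$ as $r\to0$. On compact $X$ this includes every continuous time-independent coupling that vanishes when $E=0$. It is *Lipschitz at synchrony* if $\omega$ can be taken linear. The main example is the diffusive coupling

$$u_i=c\sum_ja_{ij}(x_j-x_i).\tag{2}$$

The *alternating gain* $(Ac,c)$ is (2) with $c$ replaced by $Ac$ on the time intervals $[2k,2k+1)$, $k\in\mathbb Z$.

**Remark 2.** The protocol of [1] satisfies the synchronization estimate, as one sees by adding the $w_i$ to the Lyapunov inequality proved there.

The restriction to compact sets is harmless for dissipative nodes. Suppose $x^\top Pf(x)\le-|x|^2$ for large $|x|$, with $P>0$. The coupling (2) never increases $\max_ix_i^\top Px_i$. So all solutions enter and remain in a compact set that does not depend on the gain. Global synchronization on that set then implies global asymptotic synchronization in the sense of [1].

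## 3 Mathematical preliminaries

### 3.1 Lipschitz well-posedness

**Definition 3.** The field $f$ is *Lipschitz well-posed* in $\Omega$ if for every compact $X\subset\Omega$ there are $K\ge1$ and $\eta>0$ such that

$$|x(t)-y(t)|\le K|x(0)-y(0)|,\qquad0\le t\le1,\tag{4}$$

whenever $x$ and $y$ are solutions in $X$ on $[0,t]$ with the same input $w$, $|w|\le\eta$.

Every field that is QUAD with $P>0$ has this property. The converse is false: $f(x)=2+\operatorname{sign}x$ is Lipschitz well-posed, although it triples a distance $\delta$ in time $\delta$. The field $x+\operatorname{sign}x$ is not Lipschitz well-posed near $0$.

### 3.2 Polyhedral fields and tangent networks

**Definition 4.** The field $f$ is *polyhedral* if $f=g+q$, where $g$ is locally Lipschitz and $q$ is constant on each open cell cut out by finitely many hyperplanes. The hyperplanes may intersect in any way.

Let $Q$ be the Filippov map of $q$. For $p\in\Omega$ put $G_p(z)=g(p)+Q(p+\epsilon z)$, with $\epsilon>0$ small enough. Near $p$,

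$$F(x)=G_p(x-p)+g(x)-g(p).\tag{5}$$

The *tangent fields* at $p$ are the finitely many maps $G(z)=G_p(z_0+\epsilon z)$, where $z_0\in\mathbb R^n$ and $\epsilon$ is small. The choice $z_0=0$ gives $G_p$.

Each $G$ is the Filippov map of a field that is constant on the cells of finitely many hyperplanes through $0$. Their intersection $\mathcal S$ is the *spine* of $G$, with $\mathcal S=\mathbb R^n$ if there are none. Thus $G(\alpha z+a)=G(z)\subseteq G(0)$ for $\alpha>0$ and $a\in\mathcal S$. The *tangent network* of $G$ is

$$\dot z_i\in G(z_i)+\sum_ja_{ij}(z_j-z_i)+w_i.\tag{6}$$

**Definition 5 (Rest sets).** A tangent field is *transient* if $G(0)\cap\mathcal S=\emptyset$. Otherwise each $v\in G(0)\cap\mathcal S$ defines a *rest set* $\mathcal R=\{z:v\in G(z)\}$, which is a closed cone containing $\mathcal S$. We say that $f$ has *convex rest sets* if all these cones are convex.

**Lemma 6.** Let $f(x)=g(x)+\sum_{l=1}^mb_l\operatorname{sign}(h_l^\top x-r_l)$. Suppose the $b_l$ belonging to any hyperplanes with a common point are linearly independent. Then $f$ has convex rest sets.

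*Proof.* The set $G(z)$ consists of the vectors $b_0+\sum_{l\in I}\sigma_lb_l$. Here $b_0$ is fixed, $I$ indexes the hyperplanes of $G$, and $\sigma$ ranges over the convex hull of the sign patterns of the cells whose closure contains $z$. By independence, $v$ has a unique coefficient vector $\sigma^*$.

Let $Y$ be the convex cone defined by $h_l^\top z=0$ when $|\sigma_l^*|<1$, and by $\sigma_l^*h_l^\top z\ge0$ otherwise. Clearly $\mathcal R\subseteq Y$. Conversely, $\sigma^*$ is a convex combination of patterns of cells that agree with it wherever $|\sigma_l^*|=1$. The closure of each such cell contains $Y$, so $Y\subseteq\mathcal R$. ∎

## 4 Convergence results

Our main result assumes nothing about the discontinuities of $f$.

**Theorem 7.** Let $f$ be measurable and locally bounded. The following are equivalent.

- **(a)** $f$ is Lipschitz well-posed in $\Omega$.
- **(b)** For every compact $X\subset\Omega$ there are $N\ge2$ and a coupling, Lipschitz at synchrony, that synchronizes locally on $X$.
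- **(c)** Take any compact $X\subset\Omega$ and any graph that is either rooted and acyclic, or complete with equal weights. Then there are $A,\mu,c^*>0$ such that, for all $c\ge c^*$, the coupling (2) synchronizes locally on $X$ with constant gain $c$, and globally on $X$ with alternating gain $(Ac,c)$. In both cases $\lambda=\mu c$.

The coupling in (b) may be nonlinear, centralized and time-varying. Every rooted graph contains a rooted spanning tree. So whenever such a coupling exists, there is also a linear one in which each node listens to at most one neighbour.

**Theorem 8.** Let $f$ be polyhedral.

- **(i)** Theorem 7 remains true with "continuous at synchrony" in place of "Lipschitz at synchrony".
- **(ii)** If $f$ is Lipschitz well-posed in $\Omega$ and has convex rest sets, then the conclusion of (c) holds for every rooted graph.

Hence polyhedral nodes need a coupling that is discontinuous at synchrony, for Definition 1 to hold on all compact subsets of $\Omega$, exactly when they are not Lipschitz well-posed.

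**Theorem 9.** Under the hypotheses of Theorem 8(ii), fix a rooted graph. The following are equivalent.

- **(α)** On each compact $X\subset\Omega$, all large constant gains $c$ synchronize globally, with $C$, $\eta$ and $\lambda/c$ independent of $c$.
- **(β)** Every solution of every tangent network with $w_i=0$ satisfies $\inf_{t\ge0}E(t)=0$.

Moreover, (β) holds on every rooted graph if each non-transient tangent field has a *convex Lyapunov function*. By this we mean a convex $W:\mathbb R^n\to[0,\infty)$ with zero set $\mathcal R$ such that, for all $z\notin\mathcal R$ and $b\in G(z)$, some $\xi\in\partial W(z)$ satisfies $\xi^\top(b-v)\le-1$.

Convex functions are also used to prove synchronization in [10], under different hypotheses.

**Remark 10.** The necessity of (a) is not an artefact of the mismatch term. Suppose that, on each compact set, two nodes with $u_1=-u_2=c(x_2-x_1)$ satisfy $E(t)\le CE(0)$ for some constant gain, all $t\le1$, all small $E(0)$ and all small $w_1=w_2$. Then (a) holds.

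All these statements are proved in Section 6.

## 5 Examples

### 5.1 Linear systems with several relays

**Corollary 11.** Let $f(x)=Jx-\sum_{l=1}^mb_l\operatorname{sign}(h_l^\top x)$. Assume that the $b_l$ are linearly independent, and that the $2m$ vectors $h_l,J^\top h_l$ are linearly independent. The following are equivalent.

- **(i)** On each compact set, some coupling that is continuous at synchrony synchronizes some network locally.
- **(ii)** $h_l^\top b_l>0$ for all $l$, and the finite products of the projections $\Pi_l=I-b_lh_l^\top/(h_l^\top b_l)$ form a bounded set.
- **(iii)** On every rooted graph, all large constant gains synchronize globally on $\mathbb R^n$.

Conditions of type (ii) are familiar from the Skorokhod problem [11]. The relay example of [1] has $m=1$ and $h_1^\top b_1=1$, so it does not need the sign layer.

For $m=2$, write $R_{kl}=h_k^\top b_l$ and $\varrho=R_{12}R_{21}/(R_{11}R_{22})$. If $h_1^\top e=0$, then $\Pi_1\Pi_2$ multiplies $h_2^\top e$ by $\varrho$ and moves $e$ by $h_2^\top e$ times a fixed nonzero vector. So (ii) becomes

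$$R_{11}>0,\qquad R_{22}>0,\qquad-1\le\varrho<1.$$

For $R=\left[\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right]$, neither hyperplane has a repelling part, yet (i) fails. The obstruction lies in their intersection.

### 5.2 A node that is not QUAD

Let $f(x)=g(x)+b_1\operatorname{sign}x^1+b_2\operatorname{sign}x^2$ on $\mathbb R^n$, where superscripts denote coordinates. Let the first two rows of $[b_1\ b_2]$ be $\left[\begin{smallmatrix}1&-3\\1&-2\end{smallmatrix}\right]$, as for a self-exciting unit paired with an inhibitory one. Assume that $g$ is locally Lipschitz, that $|g^1|<2$ on $\{x^1=0\}$, and that $|g^2|<1$ on $\{x^2=0\}$.

A displacement $\epsilon b_1$ across $\{x^1=0\}$ changes $f$ by $2b_1+O(\epsilon)$. Hence $f$ is not one-sided Lipschitz in any norm.

Consider $G_p$ for $p$ on both hyperplanes, with a small input. Solutions approach $\{z^2=0\}$ at a speed bounded below and then stay on it. Before that they cross $\{z^1=0\}$ at most once, transversally. For two solutions at distance $\delta$, each of these events takes time $O(\delta)$ to affect both, so it multiplies their distance by a bounded factor.

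On $\{z^2=0\}$ the dynamics is a common drift plus $b\operatorname{sign}z^1$, where $b=b_1+b_2/2$ and $b^1=-1/2$. For the difference $e$ of two such solutions, $|e^1|$ does not increase and $e+2e^1b$ is constant. Thus $G_p$ is Lipschitz well-posed. At points on one hyperplane only one of the two events occurs, so the same holds there. By Lemma 13 below, $f$ is Lipschitz well-posed.

We now check (β). If $\{z^2=0\}$ is a hyperplane of $G$, then $\max_i|z_i^2|$ vanishes in finite time. The nodes then have at most one relay, and estimate (16) below, with $J=0$, gives $E\to0$. If only $\{z^1=0\}$ is present, all nodes end on one side of it and linear consensus takes over. By Lemma 6 and Theorem 9, large constant gains synchronize every rooted graph globally on compact sets.

### 5.3 Failure of every constant gain

On $\mathbb R^2$ let

$$f(x,y)=\begin{cases}(-1,0),&|y|<x,\\(0,\operatorname{sign}y),&x<|y|<2x,\\-(\operatorname{sign}x,\,3\operatorname{sign}y),&\text{otherwise.}\end{cases}$$

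The rays $|y|=x>0$ are crossed transversally, out of the first sector. The other discontinuity rays are $|y|=2x>0$, the two halves of the $y$-axis and the negative $x$-axis. They are attracting, and the sliding motion on them points to the origin. These facts persist under small inputs.

A solution therefore crosses at most one ray, lands on at most one attracting ray, and reaches the origin within a constant times its distance from it. Since this bound holds from every starting time, it cannot leave the origin.

A second solution at a sufficiently small distance $\delta$ has the same velocity, except for a time $O(\delta)$ around each of these three events. So the solution map has a uniformly bounded pointwise Lipschitz constant, and $f$ is Lipschitz well-posed. Its rest sets are linear subspaces.

Nevertheless, for every $c>0$, two nodes with $u_1=-u_2=c(x_2-x_1)$ have the non-synchronous equilibria

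$$x_1=\Big(a,\frac1{2c}\Big),\qquad x_2=\Big(a,-\frac1{2c}\Big),\qquad\frac1{4c}<a<\frac1{2c}.$$

The uncoupled nodes always meet in finite time, and every constant gain destroys this property. By Theorem 7, a suitable alternating gain synchronizes them globally on any given compact set.

## 6 Proofs

We use two standard facts.

The first is a *closure principle*. Suppose uniformly bounded curves are solutions with input $u$ between the times $k\Delta$, and make jumps of size $O(\Delta)$ at those times. As $\Delta\to0$, a subsequence converges uniformly on bounded intervals. If the accumulated jumps converge to $\int_0^tu'$, the limit is a solution with input $u+u'$. Likewise, limits of solutions with vanishing disturbances are undisturbed solutions. Both follow from the Arzelà–Ascoli theorem and the convergence theorem for upper semicontinuous convex-valued maps [12, Section 1.4].

The second is a chain rule. If $W$ is convex and $z$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}W(z)=\xi^\top\dot z$ for *every* $\xi\in\partial W(z)$.

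### 6.1 Sensitivity to inputs

The first lemma is an analogue of the error formula for Lipschitz semigroups in [13].

**Lemma 12.** Let $f$ be Lipschitz well-posed in $\Omega$ and let $X\subset\Omega$ be compact. There are $K,\eta,\tau>0$ with the following property. Solutions $x,y$ that start within distance $\tau$ of $X$, with inputs $u,u'$ bounded by $\eta$, exist and are unique on $[0,\tau]$, and there

$$|x(t)-y(t)|\le K|x(0)-y(0)|+K\int_0^t|u-u'|.\tag{7}$$

*Proof.* Take $K,\eta$ from Definition 3 for a compact neighbourhood of $X$. Since $F$ is bounded there, all curves below stay in this neighbourhood if $\tau\le1$ is small. Uniqueness follows from (4).

Let $y^\Delta$ start at $y(0)$, follow the input $u$, and jump by $\int_{(k-1)\Delta}^{k\Delta}(u'-u)$ at each time $k\Delta$. Delete the jumps one at a time, from the last to the first. By (4), each deletion changes the state at time $t$ by at most $K$ times the size of the jump. Hence (7) holds for $y^\Delta$. By closure and uniqueness, $y^\Delta\to y$. ∎

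**Lemma 13.** Suppose that for each $p\in\Omega$ there is a locally Lipschitz $g_p$, with $g_p(p)=0$, such that $f-g_p$ is Lipschitz well-posed near $p$. Then $f$ is Lipschitz well-posed in $\Omega$.

*Proof.* A solution for $f$ with input $w$ is a solution for $f-g_p$ with input $w+g_p(x)$, which is small near $p$. By (7) and Gronwall's inequality, (4) holds for short times in some ball $B(p,3r_p)$.

Cover a compact $X$ by finitely many balls $B(p,r_p)$. Two close solutions in $X$ stay in one of the tripled balls for a fixed time. Boundedly many steps therefore give (4) for initial distances up to some $r>0$. For larger distances, (4) holds with constant $\operatorname{diam}X/r$. ∎

### 6.2 Linear damping

Inserting a feedback $-\gamma(y-x)$ into (7) yields only the growing bound $Ke^{K\gamma t}$. The next lemma recovers the decay with the same constant $K$. The idea is to absorb the feedback by moving the parameter of a family of solutions.

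**Lemma 14.** In the setting of Lemma 12, for each $T>0$ there is $\epsilon>0$ with the following property. Let $\gamma\ge1$ and $t\le\min(\tau,T/\gamma)$. Let $x,y$ be solutions in $X$ on $[0,t]$ with inputs $u,u'$, and suppose that $|u|$, $|u'|$ and $\gamma|x-y|$ are at most $\epsilon$. Then, with $\rho=u'-u+\gamma(y-x)$,

$$|x(t)-y(t)|\le Ke^{-\gamma t}|x(0)-y(0)|+K\int_0^te^{-\gamma(t-s)}|\rho(s)|\,ds.\tag{8}$$

*Proof.* (i) *A family joining $x$ to $y$.* For $\alpha\in[0,1]$, let $Z(\alpha,\cdot)$ start at $x(0)+\alpha(y(0)-x(0))$ and have the feedback input

$$U_\alpha=u+\alpha\rho-\gamma\big(Z(\alpha,\cdot)-x\big).$$

Note that $|\rho|\le3\epsilon$. As long as $|U_\alpha|\le\eta$, (7) and Gronwall's inequality give $\gamma|Z-x|\le Ke^{KT}(1+3T)\epsilon$. For small $\epsilon$ the solution thus exists on $[0,t]$, with $|U_\alpha|\le\eta/2$.

The same two inequalities show that it is unique and Lipschitz in $\alpha$. So $Z$ is Lipschitz on $[0,1]\times[0,t]$, with $Z(0,\cdot)=x$ and $Z(1,\cdot)=y$.

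(ii) *Moving the parameter.* For small $\delta>0$ put

$$\beta(s)=\delta e^{-\gamma(t-s)},\qquad Y_\alpha(s)=Z(\alpha+\beta(s),s),\qquad0\le\alpha\le1-\delta.$$

By Rademacher's theorem, at almost every $(\alpha,s)$ the map $Z$ is differentiable and $\partial_sZ\in F(Z)+U_\alpha$. The shear $(\alpha,s)\mapsto(\alpha+\beta(s),s)$ preserves measure, and $\dot\beta=\gamma\beta$. Hence, for almost every $\alpha$, the curve $Y_\alpha$ is a solution with input

$$U_{\alpha+\beta}+\gamma\beta\,\partial_\alpha Z(\alpha+\beta,s)=U_\alpha+\beta\rho+\gamma\beta\,\Xi,$$

where

$$\Xi(\alpha,s)=\partial_\alpha Z(\alpha+\beta,s)-\int_0^1\partial_\alpha Z(\alpha+\theta\beta,s)\,d\theta.$$

The function $\Xi$ is bounded uniformly in $\delta$, so this input is bounded by $\eta$ for small $\delta$. Also $\iint|\Xi|\,d\alpha\,ds\to0$ as $\delta\to0$, by continuity of translations in $L^1$ and dominated convergence.

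(iii) *Comparison.* Applying (7) to $Y_\alpha$ and $Z(\alpha,\cdot)$ gives

$$\frac{|Z(\alpha+\delta,t)-Z(\alpha,t)|}{\delta}\le Ke^{-\gamma t}|x(0)-y(0)|+K\int_0^te^{-\gamma(t-s)}|\rho|\,ds+K\gamma\int_0^t|\Xi|\,ds.$$

Integrate over $\alpha\in[0,1-\delta]$ and let $\delta\to0$. The integral of the vector difference quotient tends to $y(t)-x(t)$, and (8) follows. ∎

### 6.3 Proof of Theorem 7

Fix a compact $X$ and a rooted graph, and consider solutions in $X$ with gain $c$ and $|w_i|\le1$. The Laplacian has a simple zero eigenvalue, and its other eigenvalues have positive real part. Treating $F(x_i)+w_i$ as a bounded forcing gives

$$E(t)\le C_1e^{-\mu_1c(t-s)}E(s)+C_1/c.\tag{9}$$

Now assume (a) and fix $T$. A *window* is an interval $[s,s+T/c]$, with $c$ so large that $T/c\le\tau$. While the total inputs $u_i+w_i$ are bounded by $\eta$, (7) and Gronwall's inequality give, on a window,

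$$E(t)\le Ke^{2KdT}\Big(E(s)+\int_s^tD\Big).\tag{10}$$

Suppose $cE(s)\le\epsilon$ and $|w_i|\le\epsilon$, with $\epsilon$ small. By continuity, (10) then holds on the whole window, and both $cE$ and the total inputs are $O(\epsilon)$ there.

**Lemma 15.** Suppose there are $T,C_0\ge1$ and $\epsilon>0$ such that, for all large $c$, every solution in $X$ with $cE(s)\le\epsilon$ and $|w_i|\le\epsilon$ satisfies

$$E(t)\le C_0E(s)+C_0\int_s^tD\quad\text{on the window},\qquad E(s+T/c)\le\tfrac12E(s)+C_0\int_s^{s+T/c}D.\tag{11}$$

Then the conclusion of (c) holds for this graph and this $X$.

*Proof.* If $|w_i|\le\eta\le\epsilon/(4C_0T)$, the bound $cE\le\epsilon$ passes from the start of a window to its end. Put $\mu_2=(\ln2)/T$. Iterating (11) gives a constant $C_2\ge1$, independent of $c$, such that

$$E(t)\le C_2e^{-\mu_2c(t-s)}E(s)+C_2\int_s^te^{-\mu_2c(t-r)}D\,dr\qquad\text{if }cE(s)\le\epsilon.\tag{12}$$

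This is local synchronization.

For the alternating gain take $A=\max(1,2C_1/\epsilon)$. By (9), for large $c$, a complete high-gain phase ends with $E\le2C_1/(Ac)\le\epsilon/c$, whatever its initial state in $X$. By (12), the following low-gain phase ends with

$$E\le C_2e^{-\mu_2c}\frac\epsilon c+\frac{2C_2\eta}{\mu_2c}\le\frac\epsilon{Ac},$$

provided $c$ is large and $\eta$ is small.

Thus, from some time $s_1\le s+4$ on, every phase starts in the range where (12) applies with its own gain. For large $c$ we have $C_2e^{-\mu_2c}\le e^{-\mu_2c/2}$. Concatenating the phases gives the synchronization estimate from $s_1$ on, with $\lambda=\mu_2c/2$.

It remains to treat $[s,s_1]$, which meets at most four phases. If $E(s)\le r$, with $r$ and $\eta$ small, then $E\le\epsilon/(Ac)$ at the start of each of them. So (12) applies successively and $E(t)\le C_2^4\big(E(s)+\int_s^tD\big)$. If $E(s)>r$, then $E(t)\le(\operatorname{diam}X/r)E(s)$. Enlarging $C$ completes the proof. ∎

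**(a) ⇒ (c).** We verify (11), taking $s=0$. For any fixed $T$, (10) shows that Lemma 14 applies on windows if $\epsilon$ is small and $c$ is large. The constant $K$ does not depend on $T$.

On the complete graph with weights $a$ we have $u_j-u_i=-Nac(x_j-x_i)$, the identity behind the virtual systems of [14]. Lemma 14 with $\gamma=Nac$ gives

$$E(t)\le Ke^{-Nact}E(0)+K\int_0^tD.$$

On a rooted acyclic graph, number the nodes so that $a_{ij}>0$ only for $j<i$. Then $d_1=0$ and $d_i>0$ for $i\ge2$. Put $e_i=|x_i-x_1|$. Lemma 14 with $\gamma=cd_i$ gives

$$e_i(t)\le Ke^{-cd_it}e_i(0)+K\int_0^te^{-cd_i(t-r)}\Big(D+c\sum_{j<i}a_{ij}e_j\Big)dr.$$

Let $\nu=\frac12\min_{i\ge2}d_i$. Induction on $i$ yields $E(t)\le Ce^{-\nu ct}E(0)+C\int_0^tD$, where $C$ depends only on $K$ and the weights.

In both cases (11) holds for large $T$, and Lemma 15 applies.

**(c) ⇒ (b)** is immediate.

**(b) ⇒ (a).** Let $|u_i|\le\Lambda E$, and let $x,y$ be solutions in $X$ with a common input $|w|\le\eta/2$. Put $x_1=x$, $x_i=y$ for $i\ge2$, and $w_i=w-u_i$. This is a solution of (1) with $D\le2\Lambda E$, and $|w_i|\le\eta$ as long as $\Lambda E\le\eta/2$.

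The synchronization estimate and Gronwall's inequality give $E(t)\le Ce^{2C\Lambda}E(0)$ for $t\le1$, provided $E(0)$ is at most some $r>0$. Larger initial distances are covered by the constant $\operatorname{diam}X/r$. ∎

*Proof of Remark 10.* Fix $p\in\Omega$ and the gain $c$ for a closed ball around it. Let $x,y$ be solutions for the field $f(x)-2c(x-p)$ with common input $w$. They solve the two-node network with the common disturbance $w-c(x+y-2p)$, which is small near $p$. So this field is Lipschitz well-posed near $p$, and Lemma 13 applies. ∎

### 6.4 Stability of tangent networks

In this subsection $f$ satisfies the hypotheses of Theorem 8(ii), the graph is rooted, and $p\in\Omega$ is fixed. We begin with three observations.

*Tangent fields inherit (7).* If $z$ is a solution for $G_p$ with input $u$, then by (5) the curve $x=p+\epsilon z(\cdot/\epsilon)$ is a solution for $F$ with input $u(\cdot/\epsilon)+g(p)-g(x)$. Apply (7), divide by $\epsilon$ and let $\epsilon\to0$. After halving $\eta$, we obtain

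$$|z(t)-z'(t)|\le K|z(0)-z'(0)|+K\int_0^t|u-u'|\qquad\text{for all }t\ge0\tag{13}$$

whenever $|u|,|u'|\le\eta$. Rescaling about $z_0$ gives (13) for every tangent field at $p$.

*Charts.* Near any $z_0\notin\mathcal S$, a tangent field $G$ coincides with a translate of a tangent field with a larger spine. Cover the unit sphere of $\mathcal S^\perp$ by such neighbourhoods and use homogeneity. This gives $r_0>0$ such that $G$ coincides with such a translate on every ball with centre $z\notin\mathcal S$ and radius $r_0\operatorname{dist}(z,\mathcal S)$. We call these balls *charts*. Inductions below run downwards on $\dim\mathcal S$.

*Moving frame.* For non-transient $G$, replace $z$ by $z-vt$ and $G$ by $G-v$. This changes neither $E$ nor the distances to $\mathcal S$ and $\mathcal R$. Then $\mathcal R=\{z:0\in G(z)\}$.

**Lemma 16 (Capture).** For non-transient $G$ there are $\kappa>0$ and $0<\eta'\le\eta$ such that every solution with $|u|\le\eta'$ lies in $\mathcal R$ for all $t\ge\kappa\operatorname{dist}(z(0),\mathcal R)$.

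*Proof.* (i) *No input.* We claim there is $\kappa_0$ such that a solution starting within distance $\delta$ of a point $o\in\mathcal R$ is constant for $t\ge\kappa_0\delta$. Since $o$ is a constant solution, (13) keeps $z$ within $K\delta$ of $o$. If $r_0\operatorname{dist}(o,\mathcal S)>K\delta$, the solution stays in a chart and the claim follows by induction.

Otherwise, after a translation along $\mathcal S$, we have $|z(0)|\le(1+K/r_0)\delta$. We use the scaling argument of Bénilan and Crandall [15]. The curve $\alpha z(t/\alpha)$ is a solution, so

$$|\alpha z(t/\alpha)-z(t)|\le K|\alpha-1|\,|z(0)|.$$

Differentiating at $\alpha=1$ gives $|z(t)-t\dot z(t)|\le K|z(0)|$. Also $|z(t)|\le K|z(0)|$, because $0$ is a solution. Hence $t|\dot z(t)|\le2K|z(0)|$ almost everywhere.

On each relatively open face of the hyperplane arrangement, $G$ is constant. It contains at most one vector tangent to that face, since two would give different straight-line solutions from one point. For almost every $t$, the velocity $\dot z(t)$ is tangent to the face containing $z(t)$. So $\dot z$ takes values in a fixed finite set. It must therefore vanish once $2K|z(0)|/t$ is below the least nonzero speed in that set. This proves the claim.

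(ii) *Small input.* Put $\eta'=\min(\eta,1/(2K\kappa_0))$ and $\delta=\operatorname{dist}(z(t),\mathcal R)$. By (i) and (13), $\operatorname{dist}(z(t+\kappa_0\delta),\mathcal R)\le\delta/2$. Iterating shows that $z$ visits $\mathcal R$ during $[t,t+2\kappa_0\delta]$.

This holds for every $t$. Applied just after the start of a supposed excursion from $\mathcal R$, it shows that the excursion is arbitrarily short. So there are no excursions, and $\kappa=2\kappa_0$ works. ∎

Let $H$ be the principal submatrix of $-(L\otimes I+I\otimes L)$ indexed by the pairs $(i,j)$ with $i\ne j$. It generates two independent random walks with rates $a_{ij}$, killed when they meet, as in the duality for the voter model [16]. Both walks can reach a root, so $e^{tH}$ is nonnegative and decays exponentially.

**Lemma 17 (Contraction on a rest set).** For non-transient $G$ there are $C,\mu,\epsilon>0$ such that

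$$E(t)\le Ce^{-\mu t}E(0)\tag{14}$$

for every solution of (6) with all $z_i(0)\in\mathcal R$, with $E(0)\le\epsilon$, and with a common disturbance $|w|\le\epsilon$.

*Proof.* (i) *A non-expanding norm.* Let $\mathsf d(z,z')$ be the supremum of $|z(t)-z'(t)|$ over all $t\ge0$ and all common inputs bounded by $\eta'$, for the solutions starting at $z$ and $z'$. This is a metric with $|z-z'|\le\mathsf d(z,z')\le K|z-z'|$. It is homogeneous of degree one, and it does not increase under such inputs.

Suppose $z,z',z+a,z'+a\in\mathcal R$, with $a\ne0$. By convexity both segments lie in $\mathcal R$, where $0\in G$. The input $\eta'a/|a|$ therefore translates both points by $a$, and the opposite input brings them back. Hence $\mathsf d(z+a,z'+a)=\mathsf d(z,z')$.

So on $\mathcal R$ we may write $\mathsf d(z,z')=\|z-z'\|$. The function $\|\cdot\|$ is a norm on $\mathcal R-\mathcal R$, the triangle inequality following from

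$$\mathsf d(z+y,z'+y')\le\mathsf d(z+y,z'+y)+\mathsf d(z'+y,z'+y').$$

(ii) *Splitting.* For small $\Delta$, the matrix $P=I-\Delta L$ is stochastic. Alternate two steps: let all nodes follow $G$ with input $w$ for time $\Delta$, then replace $z_i$ by $\sum_kP_{ik}z_k$. Both steps preserve $\mathcal R$, by Lemma 16 and convexity.

Put $\phi_{ij}=\|z_i-z_j\|$. The first step does not increase $\phi_{ij}$. The second replaces it by at most $\sum_{k\ne l}P_{ik}P_{jl}\phi_{kl}$. The nonnegative matrix in this sum is $I+\Delta H+O(\Delta^2)$. By closure, letting $\Delta\to0$ gives a solution of (6) with $\phi(t)\le e^{tH}\phi(0)$, and hence with (14).

For small $\epsilon$, the total inputs of this solution stay below $\eta/2$. By (13) and Gronwall's inequality, it is the only solution with the given initial state. ∎

**Lemma 18.** For every tangent field there are $C,\mu,\epsilon>0$ such that (14) holds for every solution of (6) with $E(0)\le\epsilon$ and a common disturbance $|w|\le\epsilon$.

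*Proof.* If $\mathcal S=\mathbb R^n$, then $G$ is constant and the claim is linear consensus. Otherwise, by induction, let $C',\mu',\epsilon'$ work for all tangent fields at $p$ with a spine of larger dimension. Choose $\theta$ with $C'e^{-\mu'\theta}\le1/2$.

Consider a solution with $E\le\epsilon_1$ and $|w|\le\epsilon_1$ on $[0,t_1]$. Here $\epsilon_1\le\min(1,\epsilon')$ is small enough for the input bounds used below. All speeds are at most some $M$. Put $R=(1+M\theta)/r_0$.

If $\operatorname{dist}(z_1(s),\mathcal S)\ge R$, all nodes stay in one chart during $[s,s+\theta]$. Consequently

$$E(t)\le2C'\,2^{-(t-s)/\theta}E(s)\tag{15}$$

on any interval throughout which $\operatorname{dist}(z_1,\mathcal S)\ge R$. In particular (15) holds up to the first time $t_0$, if any, at which this distance is at most $R$. Two cases remain.

- *$G$ is transient.* Separation gives a unit vector $\ell\perp\mathcal S$ and $\alpha>0$ with $\ell^\top b\ge2\alpha$ for all $b\in G(0)$. For small $\epsilon_1$, the quantity $\ell^\top z_1$ grows at rate at least $\alpha$. So (15) applies again from time $t_0+2R/\alpha$ on.
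- *$G$ is not transient.* Since $\mathcal S\subseteq\mathcal R$, Lemma 16 puts all nodes in $\mathcal R$ by time $t_0+\kappa(R+1)$. Lemma 17 applies from then on.

In either case only an interval of bounded length is left. On it, $E$ grows by a bounded factor, by (13) and Gronwall's inequality. Thus (14) holds on $[0,t_1]$, with $C\ge1$ and $\mu$ independent of $t_1$. Taking $\epsilon=\epsilon_1/(2C)$ ensures that $E$ never reaches $\epsilon_1$. ∎

### 6.5 Proof of Theorem 8

**(i)** Only necessity is new. Fix $p\in\Omega$ and a coupling, continuous at synchrony, that synchronizes locally on a closed ball around $p$. Let $z,z'$ be solutions for $G_p$ on $[0,t]$ with a common input $|w|\le\eta/2$. On $[0,\epsilon t]$ put

$$x_1=p+\epsilon z(\cdot/\epsilon),\qquad x_i=p+\epsilon z'(\cdot/\epsilon)\quad(i\ge2),\qquad w_i=w(\cdot/\epsilon)+g(p)-g(x_i)-u_i.$$

For small $\epsilon$ this solves (1) with $|w_i|\le\eta$, and $D\to0$ uniformly as $\epsilon\to0$. Divide the synchronization estimate by $\epsilon$ and pass to the limit. This gives $|z(t)-z'(t)|\le C|z(0)-z'(0)|$. By (5), Lemma 13 applies with $g_p=g-g(p)$.

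**(ii)** We verify (11). For $p\in X$, let $C_p,\mu_p,\epsilon_p$ be the constants of Lemma 18 for $G_p$, with $\epsilon_p$ at most half the input bound in (13). Choose $r_p$ so that (5) holds and $|g-g(p)|\le\epsilon_p/2$ on $B(p,3r_p)$. Cover $X$ by finitely many balls $B(p,r_p)$, and choose $T\ge1$ with $C_pe^{-\mu_pT}\le1/4$ for each of them.

Take $\epsilon$ small and $c$ large. By (10), a solution with $cE(s)\le\epsilon$ and $|w_i|\le\epsilon$ stays in one ball $B(p,3r_p)$ during the window. The curves

$$z_i(\theta)=c\big(x_i(s+\theta/c)-p\big),\qquad0\le\theta\le T,$$

solve the tangent network of $G_p$ with disturbances $\tilde w_i=w_i+g(x_i)-g(p)$.

Compare them with the solution that has the same initial state and the common disturbance $\tilde w_1$. That solution satisfies (14), and both have total inputs small enough for (13). With $\Lambda$ a Lipschitz constant of $g$, Gronwall's inequality gives

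$$E(t)\le C_pe^{-\mu_pc(t-s)}E(s)+C\int_s^t(D+\Lambda E),$$

where $C$ is independent of $c$. By (10), $\int_s^tE=O(1/c)\big(E(s)+\int_s^tD\big)$. So (11) holds for large $c$, and Lemma 15 applies. ∎

### 6.6 Proof of Theorem 9

We first make (β) uniform.

*Claim.* Suppose (β) holds for $G$ and for all tangent fields at $p$ with a spine of larger dimension. Given $0<\epsilon\le E_0$, there are $\Theta,\eta>0$ such that no solution of (6) with $|w_i|\le\eta$ has $\epsilon\le E\le E_0$ throughout $[0,\Theta]$.

Otherwise there are such solutions with $\eta=1/k$ and $\Theta=k$ for every $k$, and their speeds are uniformly bounded. If $\operatorname{dist}(z_1(0),\mathcal S)$ is unbounded along this sequence, some of them stay in a chart for arbitrarily long times, which is impossible by induction. If it is bounded, translate along $\mathcal S$ and pass to a limit. The limit is an undisturbed solution with $E\ge\epsilon$ forever, contradicting (β). This proves the claim.

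**(β) ⇒ (α).** Let $s_1\ge s$ be the first time at which $e^{-\mu_1c(t-s)}E(s)\le1/c$. By (9), $E(t)\le2C_1e^{-\mu_1c(t-s)}E(s)$ before $s_1$, and $cE\le E_0:=2C_1$ from $s_1$ on.

Take $\epsilon\le E_0$ for which (12) holds. Cover $X$ and rescale as in Section 6.5, now using the constants of the claim. For large $c$ and small disturbances, there is then a first time $s_2\in[s_1,s_1+\Theta/c]$ with $cE(s_2)\le\epsilon$, unless the solution leaves $X$ earlier.

If $s_2>s_1$, then $cE(s_1)>\epsilon$, so $E\le(E_0/\epsilon)E(s_1)$ between these times. After $s_2$, (12) applies. No constant depends on $c$, so (α) holds.

**(α) ⇒ (β).** Let $z$ be an undisturbed solution of the tangent network of $G_p$. For fixed $\Theta$ and large $c$, the curves $x_i=p+z_i(c\,\cdot)/c$ solve (1) and (2) on $[0,\Theta/c]$ with $w_i=g(p)-g(x_i)=O(1/c)$. Multiply the synchronization estimate by $c$ and let $c\to\infty$. With $\mu=\lambda/c$, the solution $z$ satisfies $E(\Theta)\le Ce^{-\mu\Theta}E(0)$.

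For the tangent field at $z_0$, adding a large multiple of $z_0$ to all nodes reduces the problem on $[0,\Theta]$ to this case.

**Convex Lyapunov functions imply (β).** Suppose not. Among the counterexamples at some $p$, take one whose spine has the largest dimension. Its error $E$ is bounded, as in (9). By the claim for the larger spines, $\operatorname{dist}(z_1,\mathcal S)$ is bounded too.

Let $\pi\ge0$ satisfy $\pi^\top L=0$ and $\sum_i\pi_i=1$. If $G$ were transient, $\sum_i\pi_i\ell^\top z_i$ would grow linearly, with $\ell$ as in Lemma 18. So $G$ is not transient, and we use the moving frame.

At a node where $W(z_i)$ is maximal, every $\xi\in\partial W(z_i)$ satisfies $\xi^\top(z_j-z_i)\le W(z_j)-W(z_i)\le0$. By the chain rule, $\max_iW(z_i)$ decreases at rate at least one while it is positive. So all nodes eventually stay in $\mathcal R$.

On $\mathcal R$ we have $\alpha G(z)\subseteq G(z)=G(\alpha z)$ for $0<\alpha\le1$. Hence $\alpha z$ also solves (6). For small $\alpha$, Lemma 17 gives $E\to0$, a contradiction. ∎

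### 6.7 Proof of Corollary 11

**(i) ⇒ (ii).** By Theorem 8(i) and Lemma 6, Section 6.4 applies. Put $v=Jp-\sum_kb_k$, and use the independence assumption to choose $p$ with $h_l^\top p=0$ and $h_l^\top v=0$ for all $l$. Then $G_p-v$ is the Filippov map of $\sum_lb_l(1-\operatorname{sign}h_l^\top z)$. Its rest set is $\mathcal R=\{z:h_l^\top z\ge0\text{ for all }l\}$, so the proof of Lemma 17 provides a norm on $\mathbb R^n$.

Let $z$ lie in the relative interior of the $l$-th facet of $\mathcal R$. If $h_l^\top b_l\le0$, both $z$ and $z+2tb_l$ are solutions for a short time, contradicting uniqueness. So $h_l^\top b_l>0$.

Under a small input in the direction $-b_l$, the point $z$ stays fixed. A nearby point $z+e$ with $h_l^\top e\ge0$ moves to $z+\Pi_le$. Hence $\|\Pi_le\|\le\|e\|$, and by symmetry and scaling this holds for all $e$. So the products are bounded.

**(ii) ⇒ (iii).** Let $\|e\|$ be the supremum of $|\Pi e|$ over all finite products $\Pi$, including the identity. Then $\|\Pi_le\|\le\|e\|$. The subgradient inequality gives $(\xi^\top b_l)(h_l^\top e)\ge0$ for every subgradient $\xi$ of the norm at $e$.

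Let $I=\{l:h_l^\top e=0\}$. Approaching $e$ with each sign pattern on $I$ yields subgradients at $e$ for which $(\xi^\top b_l)_{l\in I}$ lies in any prescribed closed orthant. Some convex combination $\xi$ of them therefore has $\xi^\top b_l=0$ for all $l\in I$.

Use this $\xi$ in the chain rule for $\phi_{ij}=\|x_i-x_j\|$, with $e=x_i-x_j$. Every relay term is nonpositive. The coupling terms satisfy $\xi^\top(x_k-x_i)\le\phi_{kj}-\phi_{ij}$ and $\xi^\top(x_j-x_k)\le\phi_{ik}-\phi_{ij}$. Thus, componentwise,

$$\dot\phi\le\big(\|J\|I+cH\big)\phi+CD\,\mathbf 1.\tag{16}$$

Since $e^{tH}$ is nonnegative and decays exponentially, the synchronization estimate follows for large $c$.

**(iii) ⇒ (i)** is immediate. ∎

## 7 Conclusions

We asked which discontinuous nodes can be robustly synchronized without the sign layer of [1]. For Lipschitz couplings and arbitrary Filippov systems, they are exactly the Lipschitz well-posed ones, and linear coupling along a spanning tree suffices. For polyhedral fields, allowing all couplings that are continuous at synchrony does not enlarge this class. At intersections of switching surfaces, a large constant gain can fail globally where an alternating gain succeeds.

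The results have limits. Necessity refers to Definition 1, and mere asymptotic convergence of an undisturbed network may hold under weaker conditions. The gain thresholds are not explicit, and the coupling uses the whole state. We do not know whether Theorem 7(c) holds on every rooted graph when $f$ is not polyhedral or has non-convex rest sets.
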